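\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\DeclareMathOperator{\argmin}{arg\,min}
\newcommand{\bt}{{\bm{t}}}
\newcommand{\bx}{{\bm{x}}}
\newcommand{\bbR}{{\mathbb{R}}}
\newcommand{\thr}{{\rm thr}}

\title{Single-Move Proof of the Optimality of Independently Optimized Thresholds in Ordinal Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ordinal regression predicts a label from an ordered set of $K$ classes.
A threshold method does so by cutting a learned real-valued score at $K-1$ thresholds.
Yamasaki and Tanaka (2024) proved that, for a convex task loss, optimizing each threshold on its own
gives an ordered threshold vector that minimizes the empirical task risk.
Their proof decomposes the risk into $K-1$ subproblems and then compares the solutions of neighboring subproblems.
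We prove the same theorem without either step.
We take the lexicographically first minimizer of the risk, which is ordered by symmetry,
and move one of its thresholds.
Convexity then shows at once that this threshold is the one the algorithm returns.
The proof consists of two one-line estimates and needs no lemma or outside result.
\end{abstract}

\section{Introduction}
\label{sec:Introduction}
\emph{Ordinal regression} (\emph{OR}) deals with classification problems whose classes are ordered,
such as estimating age from a photograph \citep{niu2016}.
\emph{Threshold methods} \citep{mccullagh1980, lin2006, li2007} approach such problems in two stages.
They first learn a real-valued score, called a \emph{one-dimensional transformation} (\emph{1DT}),
and then turn the score into a label by counting the thresholds that it reaches.

\citet{yamasaki2023} advocated choosing the thresholds to minimize the empirical task risk,
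which can be done by the dynamic program of \citet{lin2006}.
To allow parallel computation, \citet{yamasaki2024} introduced the
\emph{independent optimization} (\emph{IO}) \emph{algorithm},
which obtains each threshold from a separate two-class problem.
Their main theorem says that its output is ordered and optimal whenever the task loss is convex in the prediction.
Their proof starts from the output and establishes the two properties by two different arguments.
\citet{jordan2020} follow the same plan for the closely related problem of isotonic regression.

In this note we start from a minimizer of the risk and show that it is the output, which gives both properties together.
Perturbing a minimizer and using convexity is an old idea in isotonic optimization.
It underlies the threshold theorem of \citet{hochbaum2003},
which describes the level sets of an optimal solution by two-class problems,
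and it also appears in \citet[Proposition~4.2]{moesching2020}.
Our contribution is to combine it with the symmetry of the risk in the thresholds.
By symmetry no order constraint has to be imposed or maintained,
so a threshold may jump over the others to any position in a single move.

Section~\ref{sec:Preparation} sets up the problem and the algorithm,
and Section~\ref{sec:Existing} recalls the existing proof.
The new proof is in Section~\ref{sec:Proposed}, which can be read directly after Section~\ref{sec:Preparation}.
Section~\ref{sec:Comparison} compares the proofs, and Section~\ref{sec:Conclusion} sums up.
Appendix~\ref{sec:Ties} covers other ways of breaking ties.

\section{Preparation}
\label{sec:Preparation}
\subsection{Formulation of Optimal Threshold Labeling}
Let $K\ge3$ and $[K]:=\{1,\ldots,K\}$.
Fix data $(\bx_i,y_i)\in\bbR^d\times[K]$, $i\in[n]$, a 1DT $\hat{a}:\bbR^d\to\bbR$,
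and a \emph{task loss} $\ell:[K]^2\to[0,+\infty)$.
Put $u_i:=\hat{a}(\bx_i)$; these values need not be distinct.
For $\bt\in[-\infty,+\infty]^{K-1}$, define
\begin{equation}
\label{eq:Risk}
  h_\thr(u;\bt):=1+\#\{k\in[K-1]\mid t_k\le u\},
  \qquad
  E(\bt):=\sum_{i=1}^n\ell(h_\thr(u_i;\bt),y_i).
\end{equation}
The \emph{empirical task risk} is $E(\bt)/n$.
We call $\bt$ \emph{optimal} if it minimizes $E$ over $[-\infty,+\infty]^{K-1}$,
and \emph{ordered} if $t_1\le\cdots\le t_{K-1}$.
Since $h_\thr$ only counts thresholds, permuting the entries of $\bt$ does not change $E(\bt)$.

Let $\hat{a}_1<\cdots<\hat{a}_N$ be the distinct values of the $u_i$.
The \emph{candidate set} $C$ consists of $c_1:=-\infty$,
$c_j:=(\hat{a}_{j-1}+\hat{a}_j)/2$ for $2\le j\le N$, and $c_{N+1}:=+\infty$.
Every threshold has the same data points strictly below it as some candidate,
so a minimizer of $E$ over the finite set $C^{K-1}$ is optimal.%
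\footnote{If real thresholds are wanted, replace $c_1$ and $c_{N+1}$ by $\hat{a}_1-1$ and $\hat{a}_N+1$.
This changes no label of a data point.}

\subsection{Formulation of Independent Optimization (IO) Algorithm}
The IO algorithm \citep[Algorithms~1 and~3]{yamasaki2024} first forms
$M_{j,k}:=\sum_{i:\,u_i=\hat{a}_j}\ell(k,y_i)$.
For each $k\in[K-1]$ it then computes $R_{1,k}:=0$ and $R_{j+1,k}:=R_{j,k}+M_{j,k}-M_{j,k+1}$ for $j\in[N]$,
and returns $\hat{t}_k:=c_j$ for the smallest $j$ that minimizes $R_{j,k}$.
Write
\begin{equation}
\label{eq:D}
  \Delta_i(k):=\ell(k+1,y_i)-\ell(k,y_i),
  \qquad
  D_k(s):=-\sum_{i:\,u_i<s}\Delta_i(k).
\end{equation}
Then $R_{j,k}=D_k(c_j)$, so \emph{$\hat{t}_k$ is the smallest minimizer of $D_k$ over $C$.}

The task loss is \emph{convex} if
\begin{equation}
\label{eq:Convex}
  \ell(k,l)-2\ell(k+1,l)+\ell(k+2,l)\ge0
  \quad\text{for all }k\in[K-2],\ l\in[K].
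\end{equation}
In that case each $\Delta_i(k)$ is non-decreasing in $k$.

\section{Existing Decomposition-based Proof}
\label{sec:Existing}
The proof of \citet{yamasaki2024} has two parts, neither of which is used in Section~\ref{sec:Proposed}.
The first is their conditional result for general losses.
We include it for completeness, deriving its risk decomposition by the standard telescoping argument \citep[cf.][]{li2007}.

\begin{theorem}[{\citealp[Theorem~1]{yamasaki2024}}]
\label{thm:Conditional}
Let the data, the 1DT, and the task loss be arbitrary.
If the output $\hat{\bt}$ of the IO algorithm is ordered, then it is optimal.
\end{theorem}
\begin{proof}[Proof of Theorem~\ref{thm:Conditional}]
For ordered $\bt$, we have $u_i<t_k$ exactly when $k\ge h_\thr(u_i;\bt)$.
Hence $\sum_{k:\,u_i<t_k}\Delta_i(k)=\ell(K,y_i)-\ell(h_\thr(u_i;\bt),y_i)$, and summing over $i$ gives
\begin{equation}
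\label{eq:Decomposition}
  E(\bt)=\sum_{i=1}^n\ell(K,y_i)+\sum_{k=1}^{K-1}D_k(t_k)
  \quad\text{for ordered }\bt.
\end{equation}
The vector $\hat{\bt}$ minimizes the right-hand side term by term.
If it is ordered, it therefore minimizes $E$ among the ordered vectors of $C^{K-1}$,
and by symmetry over all of $C^{K-1}$.
\end{proof}

The second part shows that a convex loss makes $\hat{\bt}$ ordered.
\citet{yamasaki2024} suppose that $\hat{t}_k>\hat{t}_{k+1}$,
expand the effect of exchanging the two thresholds between their subproblems in second differences of $\ell$,
and derive one contradiction when this effect is zero and another when it is not.
The shortest version of this part that we know is the monotonicity of smallest minimizers
(\citealp{topkis1978}; \citealp[Lemma~3.4(c)]{jordan2020}).
There one checks that $D_{k+1}-D_k$ is non-increasing,
and that adding a non-increasing function cannot move the smallest minimizer to the left.
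In either version, Theorem~\ref{thm:Conditional} is still needed to obtain optimality.

\section{Proposed Single-Move Proof}
\label{sec:Proposed}
Moving the $k$-th threshold of an ordered vector changes the label of each data point it passes by one step.
The function $D_k$ prices every such step as if it were taken between the labels $k$ and $k+1$,
and by convexity the true price is no higher.
So a move that would improve $D_k$ would also improve the risk.
This observation proves the main theorem:

\begin{theorem}[{\citealp[Theorem~2]{yamasaki2024}}]
\label{thm:Main}
Let the data and the 1DT be arbitrary, and let the task loss satisfy \eqref{eq:Convex}.
Then the output $\hat{\bt}$ of the IO algorithm is ordered and optimal.
\end{theorem}
\begin{proof}[Proof of Theorem~\ref{thm:Main}]
Let $\bt$ be the lexicographically first minimizer of $E$ over $C^{K-1}$.
It is optimal, and it is ordered because sorting does not change $E$.
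We show that $\bt=\hat{\bt}$.

Put $h_i:=h_\thr(u_i;\bt)$, fix $k\in[K-1]$,
and let $\bt'$ be $\bt$ with its $k$-th entry replaced by $s\in C$.
If $s<t_k$, the labels that change are those with $s\le u_i<t_k$; they satisfy $h_i\le k$ and rise by one.
As $\bt'$ precedes $\bt$ lexicographically and each $\Delta_i$ is non-decreasing,
\begin{equation}
\label{eq:Left}
  0<E(\bt')-E(\bt)
  =\sum_{i:\,s\le u_i<t_k}\Delta_i(h_i)
  \le\sum_{i:\,s\le u_i<t_k}\Delta_i(k)
  =D_k(s)-D_k(t_k).
\end{equation}
If $s>t_k$, the labels that change are those with $t_k\le u_i<s$; they satisfy $h_i\ge k+1$ and fall by one. Thus
\begin{equation}
\label{eq:Right}
  0\le E(\bt')-E(\bt)
  =-\sum_{i:\,t_k\le u_i<s}\Delta_i(h_i-1)
  \le-\sum_{i:\,t_k\le u_i<s}\Delta_i(k)
  =D_k(s)-D_k(t_k).
\end{equation}
Hence $t_k$ is the smallest minimizer of $D_k$ over $C$, that is, $t_k=\hat{t}_k$.
\end{proof}

\section{Comparison}
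\label{sec:Comparison}
The decomposition-based proof goes through three intermediate results:
the identity \eqref{eq:Decomposition}, Theorem~\ref{thm:Conditional},
and the comparison of the minimizers of $D_k$ and $D_{k+1}$.
The single-move proof needs none of them.
It is much shorter than the original proof.
Against the streamlined version in Section~\ref{sec:Existing} the saving in lines is modest,
and the gain is that one calculation, made in two directions, replaces two separate arguments.

Earlier perturbation arguments work with the fitted values, which must remain monotone.
\citet[Proposition~4.2]{moesching2020}, who treat a more general class of real-valued problems,
therefore shift one constant block no further than its neighbor,
and then combine blocks by a mean-value property (their Proposition~4.1).
In \eqref{eq:Left} and \eqref{eq:Right} the vector $\bt'$ need not be ordered.
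There is no feasibility to check, and all the blocks that the threshold passes are handled together.
The one lexicographic choice supplies both the order and the tie-breaking rule.

The proof also identifies the output as the lexicographically first minimizer of $E$ over $C^{K-1}$,
and it does so one coordinate at a time.
For a given $k$ it uses only that, for every $i$,
$\Delta_i(m)\le\Delta_i(k)$ for $m<k$ and $\Delta_i(m)\ge\Delta_i(k)$ for $m>k$.
Under this weaker condition, $\hat{t}_k$ is still the $k$-th entry of an ordered optimal vector,
whatever happens in the other subproblems.

\section{Conclusion}
\label{sec:Conclusion}
We have reproved the main theorem of \citet{yamasaki2024} with its hypotheses and conclusions unchanged
(Theorem~\ref{thm:Main}).
The first minimizer of the empirical task risk is ordered because the risk is symmetric,
and the IO algorithm finds it because the loss is convex.

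\appendix
\section{Other Tie-Breaking Rules for IO Algorithm}
\label{sec:Ties}
A footnote of \citet{yamasaki2024} remarks, without proof,
that optimality does not depend on which minimizer of each subproblem is returned.
The order does depend on it.
For example, take $K=3$, $\ell(k,l)=|k-l|$, and two data points with equal scores and labels $1$ and $3$.
Then $D_1=D_2=0$, so $(+\infty,-\infty)$ is an allowed choice.

For a convex loss, the remark follows from Theorem~\ref{thm:Main} and a rearrangement argument due to \citet{li2007}.
For any $\bt$, the set $\{k\mid u_i<t_k\}$ has $K-h_i$ elements, where $h_i:=h_\thr(u_i;\bt)$.
Since $\Delta_i$ is non-decreasing,
\[
  \sum_{k:\,u_i<t_k}\Delta_i(k)\le\sum_{k=h_i}^{K-1}\Delta_i(k)=\ell(K,y_i)-\ell(h_i,y_i).
\]
Summing over $i$ shows that $E(\bt)$ is at most the right-hand side of \eqref{eq:Decomposition},
whether or not $\bt$ is ordered.
If each $t_k$ minimizes $D_k$ over $C$, that right-hand side equals $E(\hat{\bt})$, because $\hat{\bt}$ is ordered.
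Hence $\bt$ is optimal.

\end{document}
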